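# The optimal dynamic transition of continuous coloring and of hard spheres on random graphs in the large-box limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous coloring, the vertices of a sparse random graph with $\alpha$ edges per vertex are placed on a circle of length $q$, with neighbours at distance at least one. On a $D$-dimensional torus this is the Mari–Krzakala–Kurchan model of hard spheres. Numerical work shows that adding a soft interaction to the hard core postpones the dynamic transition, defined by reconstruction on the Poisson tree. We determine how far it can be postponed, for fixed $D$ and $q\to\infty$. Let $V$ be the volume of the torus in units of the excluded ball. We prove that the supremum of the threshold over all even, translation-invariant pair interactions respecting the hard core is
$$\alpha_d^{\rm opt}=\tfrac V2\big[\ln V+(D+1)\ln\ln V+O(1)\big],$$
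and that the pure hard core has the same expansion. Optimizing the potential can therefore change only the third term. For the model with random shifts we also treat arbitrary, possibly non-local, reweightings: above $(1+o(1))\frac V2\ln V$, with high probability every measure on the solutions has long-range point-to-set correlations.

## I. Introduction

Assign to each vertex of a sparse random graph a point on a circle of length $q$, and require adjacent vertices to be at distance at least one. This is the *continuous coloring problem* (CCP), with excluded angle $2\pi/q$. Replacing the circle by a torus gives the mean-field hard-sphere model of Mari, Krzakala and Kurchan [2], whose cavity equations were studied in [3].

Cavaliere, Lesieur and Ricci-Tersenghi [1] asked which pair interaction, added to the hard core, makes the dynamic threshold $\alpha_d$ of the CCP as large as possible. The motivation is that a biased measure which stays liquid for longer should give access to solutions at higher density. For $q=20$, on a discretized circle, they found a short-range attraction that moves $\alpha_d$ from $34.63$ to $37.71$.

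The same strategy has been applied to hard spheres in infinite dimension [4] and to hypergraph bicoloring [5, 6]. Other biases are based on local entropy [7] or on whitening [8]. Closest to our question is the cavity computation of Budzynski and Semerjian [6], who improved the third term of the large-$k$ threshold for $k$-uniform hypergraphs within one family of biases.

These works analyse particular biases, and so bound the optimum from below. An upper bound valid for every interaction meets three obstacles in the continuous problem.

- There are no frozen variables. The sharp upper bound for discrete coloring comes from boundary conditions that determine the root exactly [9, 10], and this does not happen for hard spheres.
- The size of the cage that confines a particle depends on the interaction, which may be soft, sticky or oscillating on any scale.
- The interaction may be almost periodic, so that a particle is not localized near any single point.

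### A. Main results and structure of the paper

Section II defines the model and states two theorems, both for fixed dimension and large $q$. Theorem 1 gives the optimal threshold over even, translation-invariant pair interactions, up to a bounded third term. This is the precision of Sly's theorem [10] for the uniform measure on discrete colorings. For the CCP it reads
$$\alpha_d^{\rm opt}=\tfrac q4\,[\ln q+2\ln\ln q+O(1)].$$
Theorem 2 concerns finite instances with random shifts. It gives the same upper bound, at leading order, for arbitrary measures on the solutions.

Section III proves the lower bound in Theorem 1, using the flat measure. We follow the two-stage plan of [10], with a third-moment estimate in place of the exchangeability of colors.

Section IV proves the upper bounds. Its main tool is a criterion for the stability of cages, which replaces the recursion for frozen variables. To apply it, we show that an interaction which distorts the boundary of the excluded ball also makes that ball easier to detect, and that the second effect dominates. The criterion uses Le Cam's bound for tests between mixtures [11]. The proof of Theorem 2 adapts the overlap-gap method [12, 13], in the sequential form due to Wein [14]. Two technical estimates are proved in the appendices.

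## II. The model

### A. Definition of the model

Fix $D\ge1$, and let $\mathbb T=(\mathbb R/q\mathbb Z)^D$ with its Euclidean distance. Write $B(y,r)$ for an open ball, $B_r=B(0,r)$ and $B=B_1$. Volumes and integrals are normalized so that $|B|=1$. Put
$$V=|\mathbb T|,\qquad L=\ln V,\qquad \lambda=2\alpha/V .$$
For the CCP, $D=1$ and $V=q/2$. The letters $c,C$ denote positive constants depending only on $D$, and $q$ is always sufficiently large.

An instance has $N$ vertices and $M=\lfloor\alpha N\rfloor$ independent edges. Each edge is a uniform ordered pair $e=(u,v)$ of distinct vertices, with an independent uniform shift $\omega_e\in\mathbb T$. A *solution* is an $x\in\mathbb T^N$ such that $|x_u-x_v-\omega_e|\ge1$ on every edge. As in [1, 3], the shifts suppress crystallization. The limit $N\to\infty$ is taken at fixed $q$ and $\alpha$.

**Biased measure.** An *interaction* is an even nonnegative Borel measure $f$ on $\mathbb T$ of total mass $V$. It is *admissible* if $f(B)=0$. When $f$ has a density, it weights a solution by $\prod_e f(x_u-x_v-\omega_e)$. We assume no smoothness, isotropy or finite range, and atoms are allowed. The flat interaction is $f^{\rm flat}=\mathbf 1_{B^c}/(1-1/V)$.

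**Planted model.** Draw the graph as above, together with independent uniform positions $x_i$. Then set $\omega_e=x_u-x_v-\xi_e$, where the $\xi_e$ are independent with law $f/V$.

**Dynamic transition.** On a tree the shifts can be absorbed into the positions, so the planted model is locally the following broadcast process. Each vertex has a Poisson$(2\alpha)$ number of children. The root is uniform, and each child is displaced from its parent by an independent sample of $f/V$.

Let $\pi_t$ be the conditional law of the root, given the tree up to depth $t$ and the positions at depth $t$. There is *non-reconstruction* if
$$\mathbb E\,\Big|\int\chi\,d\pi_t\Big|^2\longrightarrow0\qquad(t\to\infty)$$
for every nontrivial character $\chi$ of the torus, and *reconstruction* otherwise. Following [15], define
$$\alpha_d(f)=\sup\{\alpha:\text{ non-reconstruction holds}\},\qquad \alpha_d^{\rm opt}=\sup_{f\ \rm admissible}\alpha_d(f).$$
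The recursion for $\pi_t$ is the one iterated by population dynamics in [1].

Non-reconstruction is preserved by three operations: decreasing $\alpha$, convolving $f$ with an even probability measure, and projecting to a quotient $\mathbb T/\{0,z\}$ with $2z=0$. Indeed, the new observation can be simulated from the old one by deleting edges, adding noise along edges, or projecting. We call this property *monotonicity*.

### B. Phase diagram

**Theorem 1.** *For every $D\ge1$ there is a constant $C$ such that, for all sufficiently large $q$,*
$$\tfrac V2\big[L+(D+1)\ln L-C\big]\le\alpha_d(f^{\rm flat})\le\alpha_d^{\rm opt}\le\tfrac V2\big[L+(D+1)\ln L+C\big].$$

The relative gain from the best potential is thus $O(1/\ln q)$. Discrete $q$-coloring has $\alpha_d\sim\frac q2\ln q$ [10]. Hence the optimized CCP has its transition at asymptotically half the density of the discrete problem, and no pair potential reverses the ordering of the two thresholds observed in [1].

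The coefficient $D+1$ has a simple heuristic meaning. A cage has width about $1/\lambda$, so there are about $V\lambda^D$ alternative locations, each free with probability $e^{-\lambda}$. Cages become unstable once a fraction of order $1/\lambda$ of the particles has an alternative.

For arbitrary measures we need a statement about the solution set itself. Let
$$d(x,x')=\frac1N\sum_i\min(|x_i-x_i'|,1).$$
A *cluster* is a connected component of the set of solutions, where steps with $d\le1/L$ are allowed. Such steps include continuous motions and simultaneous jumps of $N/L$ particles. Put $\zeta=\sqrt{\ln L/L}$.

**Theorem 2.** *For every $D\ge1$ there is a constant $C$ with the following property. Let $q$ be sufficiently large and $\alpha\ge\frac V2\big(L+C\sqrt{L\ln L}\big)$. In the random-shift model, and also in the flat planted model, the following hold with probability tending to one as $N\to\infty$.*

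*(a) Every cluster contains solutions $x^1,\dots,x^j$, with $j\le L$, such that every $x$ in that cluster satisfies*
$$\min_{i\le j}\big|(x_u-x_v)-(x^i_u-x^i_v)\big|\le3$$
*for at least $(1-2\zeta)N^2$ pairs $(u,v)$.*

*(b) Let $\mu$ be any probability measure on the solutions, and let $S_u\ni u$ be any sets of at most $N/L$ vertices. There are regions $\mathcal K_u\subset\mathbb T$ of volume at most $3^DL$, depending on $x$ only through $(x_i)_{i\notin S_u}$, such that*
$$\frac1N\sum_u\mu(x_u\in\mathcal K_u)\ge1-3\zeta .$$

Take $S_u$ to be a graph ball of any fixed radius. Part (b) then says that, whatever the bias, the particles outside the ball confine its centre to a fraction $O(\ln V/V)$ of the box.

## III. Determination of the dynamic transition: the flat measure

### A. The overlap recursion

Set $p=1/V$ and $\lambda=L+(D+1)\ln L-C_0$, where $C_0$ is a large constant, and let $\lambda'=\lambda/(1-p)^2$. The function $K(y)=|B\cap B(y,1)|$ is $C$-Lipschitz and has integral one. It is convex in $|y|$, so $K(y)\le(1-|y|/2)_+$.

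Let $Y(a)=\pi_t(B(a,1))$, and let $\Delta_t$ be the difference of two independent samples from $\pi_t$. Using translation invariance, define
$$k(a-b)=V\,\mathbb E[Y(a)Y(b)]=\mathbb E\,K(a-b-\Delta_t),\qquad m_t=k(0).$$
Then $0\le k\le m_t\le1$ and $\int k=1$. Since $k-p$ is a covariance function, $|k-p|\le m_t-p$. The overlap $m_t$ is nonincreasing in $t$, because a deeper observation can be simulated from a shallower one.

Let $\mathbb E_0$ denote the reference law in which the children of the root have independent uniform positions. Their messages $Y_j$ are then independent copies of $Y$. Set
$$Z_a=\prod_j\frac{1-Y_j(a)}{1-p},\qquad S=p\int Z_a\,da .$$
The true law of the observation has density $S$ with respect to the reference law, and $\pi_{t+1}(da)=pZ_a\,da/S$. The Poisson generating function gives
$$\mathbb E_0Z_a=1,\qquad \mathbb E_0Z_aZ_b=e^{\lambda'(k(a-b)-p)},\tag{1}$$
$$\mathbb E_0Z_aZ_bZ_h\le e^{1+\lambda'[k(a-b)+k(a-h)+k(b-h)]}.\tag{2}$$
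To check (2), write each factor as $1-u_a$, where $u_a=(Y(a)-p)/(1-p)$ has mean zero. We have $-p/(1-p)\le u_a\le1$ and $\mathbb E|u_a|\le2p/(1-p)$. Hence the cubic term $-2\alpha\,\mathbb E[u_au_bu_h]$ in the exponent is at most $6\lambda'p\le1$.

### B. Escape from the cage

Let $\Xi=p\int e^{\lambda'k}$. Use $e^{\lambda'k}-1\le2e^{\lambda'm_t/2}(e^{\lambda'k/2}-1)$, followed by Jensen's inequality in $\Delta_t$. This gives
$$\Xi-1\le2p\,e^{\lambda'm_t/2}\int(e^{\lambda'K/2}-1)\le Cp\lambda^{-D}e^{\lambda'(1+m_t)/2}\le Ce^{-C_0}\lambda\,e^{-\lambda(1-m_t)/2}.\tag{3}$$

Let $P=\{y:\lambda'k(y)>1\}\cup\{0\}$. Since $k$ is $C$-Lipschitz with integral one, $P$ is covered by $C\lambda^{D+1}$ unit balls. So the complement $\mathcal F$ of $(P-P)\cup B_2$ has volume $(1-o(1))V$. Put
$$U=p^2\iint_{a-b\in\mathcal F}Z_aZ_b\,da\,db .$$
By (1), $\mathbb E_0U\ge1/2$. If $a-b\in\mathcal F$, then $a-b\notin P$, and at most one of $a-h$ and $b-h$ lies in $P$. Thus (2) gives $\mathbb E_0[US]\le2e^3\,\Xi$. As $K$ vanishes on $\mathcal F$, Cauchy–Schwarz yields
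$$1-m_{t+1}\ge\mathbb P(\Delta_{t+1}\in\mathcal F)=\mathbb E_0[U/S]\ge\frac{(\mathbb E_0U)^2}{\mathbb E_0[US]}\ge\frac1{200\,\Xi}.$$

Let $\beta=1-\lim_t m_t$. Passing to the limit and using (3),
$$\tfrac1{200}\le\beta+Ce^{-C_0}\lambda\beta e^{-\lambda\beta/2}\le\beta+Ce^{-C_0}.$$
For $C_0$ large, this gives $\beta\ge1/400$.

### C. Convergence to the paramagnetic fixed point

Put $\sigma_t=m_t-p$ and $\bar Z_z=\int_{B(z,1)}Z_a\,da$. Then
$$\sigma_{t+1}=\mathbb E_0\Big[S\int\big(p\bar Z_z/S-p\big)^2dz\Big].$$
By (1) and convexity, both $\bar Z_z$ and $S$ have variance at most $e^{\lambda'\sigma_t}-1$. The event $S\ge1/2$ therefore contributes at most $8p(e^{\lambda'\sigma_t}-1)$.

The inner integral is always at most one, so the event $S<1/2$ contributes at most $2\operatorname{Var}_0S$. Since $\int(k-p)=0$ and $\int(k-p)^2\le2\sigma_t$,
$$\operatorname{Var}_0S=p\int\big(e^{\lambda'(k-p)}-1\big)\le p\lambda'^2e^{\lambda'\sigma_t}\sigma_t .$$
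Consequently
$$\sigma_{t+1}\le10\,p\lambda'^2e^{\lambda'\sigma_t}\,\sigma_t .$$
The limit of $\sigma_t$ is at most $1-1/400$, and there the prefactor is at most $V^{-1/400+o(1)}<1$. So $\sigma_t\to0$.

Finally, the expected $L^1$ distance from $\pi_{t+1}$ to the uniform law is
$$\mathbb E_0|Z_0-S|\le2(e^{\lambda'\sigma_t}-1)^{1/2}\longrightarrow0 .$$
This proves the lower bound in Theorem 1, with convergence in total variation. ∎

## IV. Optimizing the dynamical transition

### A. An entropy bound on the interaction

We first restrict the interactions that need to be considered.

**Proposition 3.** *Let $\lambda\ge1$, let $\kappa$ be the uniform probability measure on $B_{1/\lambda}$, and put $g=f*\kappa*\kappa*\kappa$. If non-reconstruction holds for $f$, then*
$$\frac\lambda2\int(\sqrt g-1)^2\le L+D\ln\lambda .$$

The proof is in Appendix A. In our range of $\lambda$ the integral is at most $2$, and the hard core alone contributes almost $1$.

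### B. A criterion for stable cages

For nonnegative functions $F,F'$, a probability measure $\mu$ and a point $y$, define
$$H(F,F')=\frac12\int(\sqrt F-\sqrt{F'})^2,\qquad \varepsilon_y(\mu)=\int_0^1\sqrt{\mu\{x:|x-y|>s\}}\;ds .$$
Recall that $\sqrt H$ is a metric, and that it does not increase when both arguments are convolved with the same probability measure. The spread $\varepsilon_y$ accounts both for rattling near $y$ and for rare distant jumps.

In the next statement the space is either $\mathbb T$ or a quotient $\mathbb T/\{0,z\}$ with $2z=0$. We write $V$ for its volume and $\lambda=2\alpha/V$.

**Proposition 4.** *For every $A\ge1$ there is $R=R(A,D)\ge1$ with the following property. Let $g$ be an interaction with bounded density, let $R/\lambda\le w\le2$, and let $X$ be a union of at most $\lambda^A$ unit balls. Suppose that for all $y,\mu,\mu'$, writing $\varepsilon=\varepsilon_0(\mu)+\varepsilon_y(\mu')$,*
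$$H(g*\mu,g*\mu')\ge\frac{\min(|y|,4)}A-A\varepsilon\qquad\text{if }|y|>w,\tag{4}$$
$$H(g*\mu,g*\mu')\ge\frac{\ln V+(D+1)\ln\lambda}\lambda+\frac wA-A\varepsilon\qquad\text{if }y\notin X.\tag{5}$$
*Then there is reconstruction for $g$.*

*Proof.* Put $\eta=1/(8A^2)$ and
$$\mathcal E(\pi)=\int_0^1\sqrt{\pi^{\otimes2}\{|x-x'|>s\}}\;ds .$$
We show by induction that $\mathbb E\,\mathcal E(\pi_t)\le\eta w$ for every $t$. This suffices, because it gives $\mathbb E\,\pi_t^{\otimes2}\{|x-x'|>1\}\le1/4$, whereas non-reconstruction would make the law of $x-x'$ converge weakly to the uniform law.

The case $t=0$ is trivial. Assume the bound at depth $t$. Partition the torus into congruent cubes $Q_a$, centred on a finite subgroup, with circumradius $\delta\in[\eta^2w/8,\eta^2w/4]$. Taking an even number of cubes per side makes the partition compatible with the quotient. For a grid point $y$, put
$$b(y)=\mathbb E\sum_a\sqrt{\pi_{t+1}(Q_a)\,\pi_{t+1}(Q_{a+y})}.$$

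*Step 1: reduction to one child.* By Bayes' rule and translation invariance, $b(y)$ is the affinity $\int\sqrt{dP\,dP'}$ between the laws of the observation when the root is uniform in $Q_0$ and in $Q_y$.

Let $\rho$ be the supremum of the affinity between the observations from a single child, over all root laws $\nu$ on $Q_0$ and $\nu'$ on $Q_y$. With $j$ children the affinity is at most $\rho^j$. Indeed, conditionally on the first $j-1$ observations the two root laws are still supported on $Q_0$ and $Q_y$, so integrating out the last observation gives a factor at most $\rho$. Averaging over $j$ gives $b(y)\le e^{-2\alpha(1-\rho)}$.

When the root has law $\nu$, the observation from one child has density $\int(g*\nu)\,d\pi_t$ relative to that of a uniform child. Let $\check\pi$ be the reflection of $\pi_t$. Averaging over translations of $\pi_t$, we obtain
$$b(y)\le\exp\Big(-\lambda\inf_{\nu,\nu'}\mathbb E\,H(g*\check\pi*\nu,\;g*\check\pi*\nu')\Big).\tag{6}$$
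The value of $H$ is unchanged if we translate $\check\pi$. By Jensen's inequality we can choose the translation so that $\varepsilon_0(\check\pi)\le\mathcal E(\pi_t)$.

*Step 2: bounds on $b(y)$.* Let $|y|\ge\delta/\eta$, and let $n$ be the least positive integer with $n|y|>w$. Put $\ell=\min(n|y|,4)$. Then
$$n\le9/\eta,\qquad \ell\ge w,\qquad n\delta\le\eta\ell .$$
Replacing $\nu$ by $\nu'$ one factor at a time gives
$$H(g*\check\pi*\nu^{*n},\,g*\check\pi*\nu'^{*n})\le n^2H(g*\check\pi*\nu,\,g*\check\pi*\nu').$$
Apply (4) to the left side at the point $ny$. Each of the two spreads is at most $\mathcal E(\pi_t)+n\delta$. So the expectation of the left side is at least $\ell/A-4A\eta\ell=\ell/(2A)$. With constants now allowed to depend on $A$, (6) gives
$$b(y)\le\exp\big(-c_A\lambda\max\{w,\min(|y|,4)\}\big).\tag{7}$$
For $y\notin X$ we apply (5) directly. Since $2A(\eta w+\delta)\le w/A$, we get
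$$b(y)\le V^{-1}\lambda^{-D-1}.\tag{8}$$

*Step 3: closing the induction.* Two points at distance greater than $s$ lie in cubes whose centres are more than $s-2\delta$ apart. Subadditivity of the square root therefore gives
$$\mathbb E\,\mathcal E(\pi_{t+1})\le\frac\delta\eta+2\delta+\sum_{|y|\ge\delta/\eta}\min(|y|,1)\,b(y).$$
The first two terms total at most $\eta w/2$. Split the sum into three parts.

- For $|y|\le4$, group the terms by $j=\lceil|y|/w\rceil$. By (7) they contribute at most $C_Aw\sum_{j\ge1}j^{D+1}e^{-c_AjR}$.
- The terms with $|y|>4$ and $y\in X$ contribute at most $C_Aw\lambda^{A+D+1}e^{-c_A\lambda}$, by (7) and $w\ge1/\lambda$.
- There are at most $C_AVw^{-D}$ remaining terms. By (8) they contribute at most $C_Aw(\lambda w)^{-D-1}\le C_AwR^{-D-1}$.

Since $\lambda\ge R/2$, the three parts total at most $\eta w/2$ when $R$ is large. ∎

### C. The upper bound for all pair interactions

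**Proposition 5.** *There is $A=A(D)$ such that, for every $R\ge1$, there is $C_0=C_0(R,D)$ with the following property for large $q$. Let $\lambda=L+(D+1)\ln L+C_0$, and let $g$ be an interaction with bounded density satisfying*
$$g=0\ \text{ on }B_{1-3/\lambda},\qquad\int(\sqrt g-1)^2\le2.\tag{9}$$
*Then the hypotheses of Proposition 4 hold for some $w$ and $X$, either for $g$ on $\mathbb T$ or for its projection to a quotient $\mathbb T/\{0,z\}$.*

The proof is in Appendix B. In the first alternative, $w$ is the largest scale on which the density of neighbours just outside the core differs appreciably from its bulk value. That deviation supplies the term $w/A$ in (5).

*Proof of the upper bound in Theorem 1.* Choose $A$ from Proposition 5, then $R$ from Proposition 4, then $C_0$. Suppose an admissible $f$ has non-reconstruction at $\lambda=L+(D+1)\ln L+C_0$.

By Proposition 3, the smoothed interaction $g$ satisfies (9). By monotonicity, non-reconstruction holds for $g$ and for its projections. This contradicts Propositions 4 and 5. Monotonicity in $\alpha$ completes the proof. ∎

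### D. Arbitrary reweightings

*Proof of Theorem 2(a).* Let $J=\lfloor L\rfloor$. Given configurations $x^1,\dots,x^j$, define
$$r_{uv}(x)=\min_{i\le j}\big|(x_u-x_v)-(x^i_u-x^i_v)\big|,\qquad \mathcal N_j(x)=\frac1{N^2}\sum_{u,v}\min\{(r_{uv}(x)-2)_+,1\}.$$
The function $\mathcal N_j$ is $2$-Lipschitz for $d$ and vanishes at $x^1$.

Start from any $x^1$ in a cluster. If $\mathcal N_j\le2\zeta$ throughout the cluster for some $j\le J$, then (a) holds for it. Otherwise, follow a path from $x^1$ until $\mathcal N_j$ first exceeds $2\zeta$, and call that solution $x^{j+1}$. A failure of (a) thus produces solutions with
$$2\zeta<\mathcal N_j(x^{j+1})\le2\zeta+2/L,\qquad j=1,\dots,J.\tag{10}$$

Partition $\mathbb T$ into at most $CVL^D$ congruent cubes of diameter between $1/(2L)$ and $1/L$. The *pattern* of a sequence of configurations records the cube containing each $x^j_u$. We count the patterns of sequences satisfying (10).

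At step $j$, write $\Delta^i_u=x^{j+1}_u-x^i_u$. Call $u$ *tied to* $i\le j$ if $|\Delta_u^i-\Delta_v^i|\le3$ for at least $N/L^2$ vertices $v$. Call $u$ *free* if it is tied to no $i$. At most $2N^2/L$ pairs contain a free vertex and have $r_{uv}(x^{j+1})\le3$. So if $\beta N$ vertices are free, (10) gives
$$1-(1-\beta)^2\le2\zeta+4/L,\qquad\text{hence}\qquad\beta\le\zeta+C\zeta^2 .$$

For each $i$, a maximal packing shows that the displacements of the vertices tied to $i$ lie in at most $L^2$ closed balls of radius $6$. Specifying the cubes of their centres costs a factor independent of $N$. A tied vertex then has at most $CL^{D+3}$ possible cubes, and a free vertex at most $CVL^D$. The free set can be chosen in at most $2^N$ ways. Since $\zeta^2L=\ln L$, the number of patterns is at most
$$\exp\big\{N[L+J(\zeta L+C\ln L)]+O(1)\big\}.$$

Fix a pattern and a representative sequence $\bar x$ satisfying (10). If a sequence of solutions has this pattern, then on each edge $(u,v)$ the shift avoids all the balls $B(\bar x^j_u-\bar x^j_v,\,1-2/L)$. By (10), ball number $j+1$ is disjoint from its predecessors for at least a fraction $2\zeta$ of the pairs. The probability that all edges comply is therefore at most
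$$\big(1-2\zeta J(1-2D/L)/V\big)^M\le\exp\{-N\lambda\zeta J(1-2D/L)+O(1)\}.$$

The flat planted law has density at most $(1-1/V)^{-M}\le e^{\lambda N}$ relative to the random-shift law. In either model, the exponential rate of the union bound is at most
$$\lambda+L+J(\zeta L+C\ln L)-\lambda\zeta J(1-2D/L).$$
This decreases in $\lambda$. At $\lambda=L+C_1\sqrt{L\ln L}$ we have $\lambda\zeta=\zeta L+C_1\ln L$, so the rate is negative for large $C_1$. ∎

*Proof of Theorem 2(b).* Solutions that agree outside $S_u$ belong to the same cluster. The coordinates outside $S_u$ thus determine the reference solutions of part (a). There are finitely many clusters, by compactness, so these can be chosen measurably.

For $v\notin S_u$, consider the union of the closed balls of radius $3$ centred at the points $x_v+x^i_u-x^i_v$. Its volume is at most $3^DL$. Let $\mathcal K_u$ be this union for the $v$ that maximizes the $\mu$-probability that it contains $x_u$. By (a), the average of these probabilities over $u$ is at least $1-2\zeta-1/L\ge1-3\zeta$. ∎

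## V. Conclusions and outlook

In the large-box limit, the first two terms of the optimized dynamic threshold are fixed by the hard core alone, in every dimension. This is compatible with the gain found in [1] at $q=20$, but the relative gain must vanish at least as fast as $1/\ln q$. In the model with random shifts, even non-local biases cannot remove point-to-set correlations beyond the same leading order.

Two questions remain open. Our bounds do not identify the third term, so they do not decide whether attraction strictly improves it as $q\to\infty$. The error in Theorem 2 is also larger than in Theorem 1, which leaves room for many-body biases to act at second order.

## Appendix A: Proof of the entropy bound

The argument is of the kind used to bound condensation thresholds through mutual information [16]. Consider the planted model with interaction $f*\kappa$, which has a bounded density. Non-reconstruction holds for it by monotonicity. Obtain $y_i$ by adding independent noise of law $\kappa$ to each $x_i$. All mutual informations below are conditional on the graph.

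Data processing and the chain rule give
$$N(L+D\ln\lambda)=I(y;x)\ge I(y;\omega)\ge\sum_e\big[I(y;\omega_e)-I(\omega_{\ne e};\omega_e)\big].\tag{11}$$
The shift $\omega_e$ is uniform, and given $y$ its density is a translate of $g/V$. Hence
$$I(y;\omega_e)=\frac1V\int(g\ln g-g+1)\ge\frac1V\int(\sqrt g-1)^2 .$$

For $e=(u,v)$, bounding relative entropy by $\chi^2$-divergence and using Parseval's identity gives
$$I(\omega_{\ne e};\omega_e)\le\sum_{\chi\ne1}|\mathbb E\chi(\xi_e)|^2\;\mathbb E\big|\mathbb E[\chi(x_u-x_v)\mid\omega_{\ne e}]\big|^2 .$$
The weights $|\mathbb E\chi(\xi_e)|^2$ are summable.

Fix $t$. In the graph without $e$, the radius-$t$ neighbourhood of $u$ converges in law to the Poisson tree, and it avoids $v$ with probability $1-o(1)$. Reveal all positions at distance at least $t$ from $u$, which can only increase the last expectation. After the shifts are absorbed along the tree, the posterior of $x_u$ is $\pi_t$. That expectation is therefore at most $\mathbb E|\int\chi\,d\pi_t|^2+o(1)$.

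Let $N\to\infty$ and then $t\to\infty$. Dominated convergence gives $I(\omega_{\ne e};\omega_e)\to0$. Now divide (11) by $N$ and use $\alpha/V=\lambda/2$. ∎

## Appendix B: Proof of Proposition 5

Write $g(U)=\int_Ug$. Let $\theta=\theta(D)>0$ be a small constant, fixed in the first case below. No constant $c$ or $C$ in this appendix depends on $R$.

### 1. Interactions with a second hole

Suppose that $g(B(y_0,1-\theta))<\theta$ for some $|y_0|>2$. By evenness the same holds at $-y_0$. The union $W$ of these two balls is disjoint from $B$. By (9) and Cauchy–Schwarz,
$$|W|-4\sqrt\theta\le\int_W(\sqrt g-1)^2\le2-(1-3/\lambda)^D\le1+\theta .$$
On the other hand, $|W|\ge(1-\theta)^D(1+\min(|2y_0|/2,1))$. So $|2y_0|\le C\sqrt\theta$, and $y_0$ is within $C\sqrt\theta$ of a point $z\ne0$ with $2z=0$.

On $\mathbb T/\{0,z\}$ the parameters become $V/2$ and $2\lambda$, and the interaction is $\bar g(x)=\frac12(g(x)+g(x+z))$. By convexity, $\int(\sqrt{\bar g}-1)^2\le1$ on the quotient. Since $\bar g(B_{1-C\sqrt\theta})\le\theta$, this ball accounts for all but $C\sqrt\theta$ of that bound. Hence
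$$\|\sqrt{\bar g}-\mathbf 1_{B^c}\|_2^2\le C\sqrt\theta .$$

Translating $\mathbf 1_{B^c}$ by $x$ changes it by at most $C\min(|x|,1)$ in squared norm, and $\int\min(|x|,1)\,d\mu\le\varepsilon_0(\mu)$. By convexity again,
$$\|\sqrt{\bar g*\mu}-\mathbf 1_{B^c}\|_2^2+\|\sqrt{\bar g*\mu'}-\mathbf 1_{B(y,1)^c}\|_2^2\le C\sqrt\theta+C\varepsilon .$$
For $|y|\ge2$ the two indicators are at squared distance $2$. Fixing $\theta$ small enough, we obtain
$$H(\bar g*\mu,\bar g*\mu')\ge\tfrac34-C\varepsilon .$$
For the new parameters, the first term on the right of (5) is $1/2+o(1)$. Thus (4) and (5) hold with $w=2$, with $X$ covering $B_3$, and with $A$ a large constant.

### 2. The scale of the boundary layer

From now on, assume that $g(B(y,1-\theta))\ge\theta$ for all $|y|>2$. Put $r=1-(R+3)/\lambda$, so that $r\ge1-\theta/2$ for large $q$. For $0<|y|\le2$, define the crescent
$$\Lambda_y=B(y,r-|y|/4)\setminus B_r .$$

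For $s\le1/8$, the shell $B_{r+s}\setminus B_r$ is covered by at most $C$ crescents, with $y$ ranging over an $s$-net of the sphere $|y|=4s$. Indeed, a point $x$ of the shell is within $r-3s$ of $4sx/|x|$. It follows that $|\Lambda_y|\ge c|y|$ for $|y|\le1/2$. For larger $|y|$ the crescent contains a ball of radius $1/8$. Since also $\Lambda_y\subset B_{r+|y|}\setminus B_r$, we always have
$$c|y|\le|\Lambda_y|\le C|y| .$$

Call $y$ *regular* if $\frac12\le g(\Lambda_y)/|\Lambda_y|\le2$, and set
$$w=\sup\{|y|:\ 0<|y|\le2,\ y\text{ is not regular}\}.$$
When $|y|=R/\lambda$ we have $g(\Lambda_y)=0$. Thus $R/\lambda\le w\le2$.

By (9), every ball of radius $10$ has $g$-mass at most $C$. If $\max(s,w)\le1/8$, the covering at that scale uses only regular crescents. Together these facts give $g(B_{r+s})\le C(s+w)$ for $0\le s\le9$. Hence, for every $x$,
$$g(B_{r+w}-x)\le C\big(w+\min(|x|,1)\big).$$

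Write $F=g*\mu$, $F'=g*\mu'$ and $\tau(s)=\mu\{|x|>s\}$. For $0<s\le1$ we have $s\tau(s)\le s\sqrt{\tau(s)}\le\varepsilon$. The mass brought into $B_{r+w}$ by displacements larger than $s$ therefore satisfies
$$\Gamma(s):=\int_{|x|>s}g(B_{r+w}-x)\,\mu(dx)\le C\Big[(w+s)\tau(s)+\int_s^1\tau\Big]\le C(1+w/s)\,\varepsilon.\tag{12}$$
Since $g$ vanishes on $B_r$, we also have $F(B_{r-s})\le\Gamma(s)$.

### 3. Proof of (4)

If $w<|y|\le2$, take $s=|y|/8$. If $|y|>2$, take $s=\theta/4$. In both cases (12) gives $F(B_{r-s})\le C\varepsilon$.

The ball $B(-y,r-2s)$ has $g$-mass at least $cs$. In the first case it contains the regular crescent $\Lambda_{-y}$, and in the second it contains $B(-y,1-\theta)$. Therefore
$$F'(B_{r-s})\ge cs\,\mu'\{|x-y|\le s\}\ge cs-C\varepsilon .$$
For every set $U$,
$$2H(F,F')\ge\big(\sqrt{F'(U)}-\sqrt{F(U)}\big)^2\ge\tfrac12F'(U)-F(U).$$
Taking $U=B_{r-s}$ proves (4).

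### 4. Proof of (5)

We first show that
$$\mathcal J:=\int_{B_5}(\sqrt F-1)^2\ge r^D+cw-C\varepsilon.\tag{13}$$

*The core.* Let $s_j=2^{-j}$ for $j\ge1$. Divide $B_r$ into the layers $B_{r-s_j}\setminus B_{r-2s_j}$, which have volume at most $Cs_j$. Use Cauchy–Schwarz on each layer, the first bound in (12), and $\int_{s_j}^1\tau\le\sum_{i\le j}s_i\tau(s_i)$. This gives
$$\int_{B_r}\sqrt F\le C\sum_j\sqrt{s_j\Gamma(s_j)}\le C\sqrt w\sum_j\sqrt{s_j\tau(s_j)}+C\sum_is_i\sqrt{\tau(s_i)}\le C(\sqrt{w\varepsilon}+\varepsilon).$$
The last step uses $\sqrt{s\tau(s)}\le\min(\sqrt s,\varepsilon/\sqrt s)$ and the monotonicity of $\tau$.

Now put $s=\gamma w$, with $0<\gamma\le1/4$ to be chosen. Since $\sqrt{w\varepsilon}\le\gamma w+\varepsilon/\gamma$,
$$\int_{B_{r-s}}(\sqrt F-1)^2\ge r^D-C\gamma w-C\varepsilon/\gamma.\tag{14}$$

*The irregular crescent.* Choose a non-regular $y_1$ with $w/2\le|y_1|\le w$, and write $\Lambda=\Lambda_{y_1}$.

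- If $g(\Lambda)<|\Lambda|/2$, let $U$ be the set of points at distance more than $s$ from the complement of $\Lambda$. Then $F(U)\le g(\Lambda)+\Gamma(s)\le|\Lambda|/2+C\varepsilon/\gamma$.
- If $g(\Lambda)>2|\Lambda|$, let $U$ be the closed $s$-neighbourhood of $\Lambda$. Then $F(U)\ge2|\Lambda|(1-\tau(s))\ge2|\Lambda|-C\varepsilon/\gamma$.

In both cases $U\subset B_5\setminus B_{r-s}$. Also $\big||U|-|\Lambda|\big|\le Cs$, because the boundary of $\Lambda$ lies on two spheres. As $|\Lambda|\ge cw$, we get
$$\int_U(\sqrt F-1)^2\ge\big(\sqrt{F(U)}-\sqrt{|U|}\big)^2\ge cw-C\gamma w-C\varepsilon/\gamma.\tag{15}$$
The constants in (14) and (15) do not depend on $\gamma$. Adding the two bounds and fixing $\gamma=\gamma(D)$ small proves (13).

*Comparison with a distant location.* Let $X$ cover $B_{10}$ and all points $y$ such that
$$\int_{B(y,6)}(\sqrt g-1)^2>\lambda^{-2}.$$
By (9) and a maximal packing, $C\lambda^2\le\lambda^3$ unit balls suffice. For $y\notin X$, convexity of $t\mapsto(\sqrt t-1)^2$ and evenness of $g$ give
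$$\int_{B_5}(\sqrt{F'}-1)^2\le\lambda^{-2}+2\mu'\{|x-y|>1\}\le\lambda^{-2}+2\varepsilon^2 .$$
Convexity also gives $\mathcal J\le2$. Expanding the square, we obtain
$$\int_{B_5}(\sqrt F-\sqrt{F'})^2\ge\mathcal J-C(\lambda^{-1}+\varepsilon).$$

The same argument applies on the disjoint ball $B(y,5)$, with $F$ and $F'$ exchanged. By (13) and $r^D\ge1-D(R+3)/\lambda$,
$$H(F,F')\ge1-\frac{D(R+3)+C}{\lambda}+cw-C\varepsilon .$$
Since $\ln\lambda=\ln L+o(1)$, this implies (5) with $C_0=D(R+3)+C+1$ and with $A$ depending only on $D$. ∎

## References

[1] A. G. Cavaliere, T. Lesieur and F. Ricci-Tersenghi, *Optimization of the dynamic transition in the continuous coloring problem*, arXiv:2109.13645.

[2] R. Mari, F. Krzakala and J. Kurchan, *Jamming versus glass transitions*, Phys. Rev. Lett. 103, 025701 (2009).

[3] M. Mézard, G. Parisi, M. Tarzia and F. Zamponi, *On the solution of a 'solvable' model of an ideal glass of hard spheres displaying a jamming transition*, arXiv:1011.5080.

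[4] T. Maimbourg, M. Sellitto, G. Semerjian and F. Zamponi, *Generating dense packings of hard spheres by soft interaction design*, SciPost Phys. 4, 039 (2018).

[5] L. Budzynski, F. Ricci-Tersenghi and G. Semerjian, *Biased landscapes for random constraint satisfaction problems*, J. Stat. Mech. 023302 (2019).

[6] L. Budzynski and G. Semerjian, *Biased measures for random constraint satisfaction problems: larger interaction range and asymptotic expansion*, arXiv:2007.10303.

[7] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, *Local entropy as a measure for sampling solutions in constraint satisfaction problems*, J. Stat. Mech. 023301 (2016).

[8] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, J. Stat. Mech. 053401 (2016).

[9] G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, J. Stat. Phys. 130, 251 (2008).

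[10] A. Sly, *Reconstruction of random colourings*, Commun. Math. Phys. 288, 943 (2009).

[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer (1986).

[12] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. 45, 2353 (2017).

[13] M. Rahman and B. Virág, *Local algorithms for independent sets are half-optimal*, Ann. Probab. 45, 1543 (2017).

[14] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, arXiv:2010.06563.

[15] M. Mézard and A. Montanari, *Reconstruction on trees and spin glass transition*, J. Stat. Phys. 124, 1317 (2006).

[16] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. 333, 694 (2018).
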